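# Approximability of Workflow Satisfiability in the Presence of Seniority Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workflow satisfiability with seniority constraints is fixed-parameter tractable when the Hasse diagram of the user hierarchy has bounded treewidth. We ask how well the total weight of satisfied constraints can be maximized on such hierarchies in polynomial time, when every step must go to an authorized user and the number of steps is unrestricted. Assuming P ≠ NP, we show that the best approximation ratio for $n$ users is $\Theta(\log n/\log\log n)$ for treewidth 1 and $\Theta(\log n)$ for every fixed treewidth $r\ge2$. For large $n$, the coefficient of $\log n$ lies between $\Omega(r^{1-\varepsilon})$ and $O(r)$ for every fixed $\varepsilon>0$. For treewidth 1 we determine the best ratio of each individual hierarchy up to a universal constant factor: it is the largest $b$ such that the hierarchy or its dual contains a complete $b$-ary tree with $b$ levels.

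## 1 Introduction

A workflow consists of steps, each of which must be performed by an authorized user. Its constraints may require two steps to be performed by the same user, by different users, or by users one of whom is senior to the other. The workflow satisfiability problem (WSP) asks whether all the constraints can be met.

Crampton, Crowston, Gutin, Jones and Ramanujan [5] showed that the effect of seniority constraints depends on the shape of the organization. With $k$ steps, $n$ users and a Hasse diagram of treewidth $r$, they solve WSP in time $2^{O(kr)}n$, given a tree decomposition. On general hierarchies, the problem is unlikely to be fixed-parameter tractable.

A specification may, however, be unsatisfiable, and it may have too many steps for an algorithm exponential in $k$. It is then natural to keep the authorizations and satisfy as many constraints as possible. We call the weighted form of this problem Max-WSP. When the users are linearly ordered, it has a constant-factor approximation [8, 10]. In this paper, we ask whether treewidth governs approximability as it governs fixed-parameter tractability: *how good a plan can be found in polynomial time in a tree-like organization?*

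We give deterministic algorithms and NP-hardness results with the following ratios.

| Hasse diagram | Algorithm | NP-hardness |
|---|---|---|
| any given forest, of bushiness $b$ | $160b$ | $b/400$ (if $b\ge400$) |
| forests with $n$ users | $O(\log n/\log\log n)$ | $\Omega(\log n/\log\log n)$ |
| fixed treewidth $r\ge2$ | $O(\log n)$ | $\Omega(\log n)$ |
| treewidth $r\ge2$, decomposition given | $O(r\log n)$ | $\Omega_\varepsilon(r^{1-\varepsilon}\log n)$ (if $n\ge n_0(\varepsilon,r)$) |

Informally, the *bushiness* is the largest $b$ for which part of the organization has $b$ levels, with $b$ subordinates per manager. Thus no constant ratio is possible even when every user has at most one line manager, and treewidth 2 is strictly harder than treewidth 1. To our knowledge, approximation has not previously been studied for tree-like hierarchies.

The next section defines the problem and discusses related work. Sec. 3 proves a rounding lemma, which Sec. 4 uses to obtain the algorithms. Sec. 5 presents the lower bounds, whose proofs are in the appendices. We close with some open questions.

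*Terminology and Notation.* A *hierarchy* is a finite strict partial order $(U,<)$, where $u<v$ means that $v$ is senior to $u$. Its *dual* is the reverse order. Its *reduced graph* (Hasse diagram) $D$ has an arc $uv$ when $u<v$ and no user lies between them. Treewidth, components and forests refer to the underlying undirected graph. One hierarchy *contains* another if it has an induced suborder isomorphic to it. We write $[m]=\{1,\dots,m\}$, and logarithms are binary. Functions on finite sets have expectations and norms $\|f\|_p=(\mathbb E|f|^p)^{1/p}$ with respect to the uniform distribution, unless another is specified.

## 2 Maximum Workflow Satisfiability

An instance of Max-WSP consists of a hierarchy $(U,<)$, a set $S$ of steps, a nonempty list $L(s)\subseteq U$ for each step $s$, and a collection of constraints. A constraint $e=(\rho,s,t)$ has $\rho\in\{=,\ne,<\}$, distinct steps $s,t$, and a rational weight $\omega_e\ge0$.

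A *plan* is a function $\pi:S\to U$ with $\pi(s)\in L(s)$ for all $s$. It *satisfies* $e$ if $(\pi(s),\pi(t))\in\rho$, and its *value* is the total weight of the constraints it satisfies. An algorithm has *ratio* $\alpha$ if it always returns a plan of value at least $\mathrm{OPT}/\alpha$, where OPT is the largest value.

### 2.1 Bushiness

Let $T(\Delta,h)$ be the complete $\Delta$-ary tree with $h$ levels. Its users are the words over $[\Delta]$ of length less than $h$, and $u<v$ when $v$ is a proper prefix of $u$.

**Definition 1.** The *bushiness* of a hierarchy is the largest $b\ge1$ such that the hierarchy or its dual contains $T(b,b)$.

A linear order has bushiness 1. A rooted tree with $h$ levels has bushiness at most $h$. In general $b^{b-1}\le n$, so $b=O(\log n/\log\log n)$, and the trees $T(b,b)$ attain this order.

### 2.2 Related Work

The parameterized study of WSP began with Wang and Li [19]. Crampton, Gutin and Karapetyan [6] allowed constraints to be violated at a cost, and gave exact fixed-parameter algorithms for user-independent constraints.

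On a linear order, with seniority constraints only, Max-WSP is the Restricted Maximum Acyclic Subgraph problem, which arose in work of Khandekar et al. [10]. Its folklore ratio of 4 was improved to $2\sqrt2$ by Grandoni, Kociumaka and Włodarczyk [8], and further by Kenkre et al. [9]. On an arbitrary hierarchy, the algorithm of Kindler, Kolla and Trevisan for binary constraint satisfaction has ratio $O(n/\log n)$ [14].

Our algorithms use the standard linear relaxation, as in [8], with shared random thresholds in the manner of Kleinberg and Tardos [15]. Covers of the kind defined in Sec. 3 occur in the study of local dimension [13]. Lemma 3 is essentially the separator construction of two-hop labels [4]. Gamzu and Segev [7] used decompositions of high arity to save a factor $\log\log n$ in a pricing problem on trees.

Our reduction (Lemma 6) is the long-code reduction of Khot, Kindler, Mossel and O'Donnell [11], composed with a fixed instance. Such compositions are familiar; see Manokaran et al. [17] and Lee [16]. Like Bhangale and Khot [1], we obtain NP-hardness from unique games of constant completeness [12]. The new parts of the lower bounds are the fixed instances and their analysis.

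## 3 Ferrers Covers and Rounding

The relations that behave like a linear order, for our purposes, are those in which each side has a best choice regardless of what the other side does.

**Definition 2.** A *Ferrers relation* is given by sets $X,Y\subseteq U$ and functions $f:X\to\mathbb Q$ and $g:Y\to\mathbb Q$. It consists of the pairs $(u,v)\in X\times Y$ with $f(u)<g(v)$. A *Ferrers cover* of a relation $\rho$ is a list of Ferrers relations $F_j\subseteq X_j\times Y_j$ whose union is $\rho$. It has *load* $d$ if every user belongs to at most $d$ sets $X_j$ and at most $d$ sets $Y_j$.

**Lemma 1.** *Suppose all constraints use the same relation $\rho$. Given a Ferrers cover of $\rho$ of load $d$, we can find a plan of value at least $\mathrm{OPT}/(32d)$ in polynomial time.*

*Proof.* Consider the following linear program. For each step $s$ there is a probability distribution $\mu_s$ on $U$, supported on $L(s)$. For each constraint $e=(\rho,s,t)$ there is a nonnegative measure $y_e$ on $\rho$ with
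$$\sum_v y_e(u,v)\le\mu_s(u),\qquad \sum_u y_e(u,v)\le\mu_t(v).$$
The objective is to maximize $\sum_e\omega_ey_e(\rho)$. Take an optimal solution; its value is at least OPT.

Put $q_{s,j}=\mu_s(X_j)/(4d)$ and $q'_{s,j}=\mu_s(Y_j)/(4d)$. For fixed $s$, each of these sums to at most $1/4$ over $j$. Independently, declare each step *junior* or *senior* with equal probability, and choose each $\theta_j$ uniformly from $[0,1]$.

A junior step $s$ finds the first $j$ with $\theta_j<q_{s,j}$ and takes a user of $L(s)\cap X_j$ minimizing $f_j$. A senior step $t$ finds the first $j$ with $\theta_j<q'_{t,j}$ and takes a user of $L(t)\cap Y_j$ maximizing $g_j$. A step with no such $j$ takes any authorized user.

For $e=(\rho,s,t)$ and $j$ with $y_e(F_j)>0$, let $E_{e,j}$ be the event that $s$ is junior, $t$ is senior, $\theta_j<\min(q_{s,j},q'_{t,j})$, and $\theta_i\ge\max(q_{s,i},q'_{t,i})$ for all $i<j$. Since $F_j$ meets $L(s)\times L(t)$, this event implies that $e$ is satisfied. For fixed $e$ the events are disjoint, and
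$$\Pr[E_{e,j}]\ge\frac14\cdot\frac{y_e(F_j)}{4d}\cdot\frac12 .$$
Hence the value of the plan is at least $Z=\sum_{e,j}\omega_e\mathbf 1[E_{e,j}]$, and $\mathbb EZ\ge\mathrm{OPT}/(32d)$.

Each $E_{e,j}$ is a conjunction of conditions on independent variables, and each $\theta_j$ matters only through its position among $2|S|$ thresholds. The method of conditional expectations, applied to $Z$, therefore gives a deterministic polynomial-time algorithm. ∎

**Lemma 2.** *Given a Ferrers cover of $<$ of load $d$, we can approximate Max-WSP with ratio $32(d+3)$ in polynomial time.*

*Proof.* Equality has a cover of load 1 by single pairs. The relation $\ne$ has a cover of load 2 by any linear order and its dual. Apply Lemma 1 to each of the three kinds of constraint and return the best plan. The bound follows because OPT is at most the sum of the three optima. ∎

## 4 Approximation Algorithms for Bounded Treewidth

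**Theorem 1.** *Given a tree decomposition of the reduced graph of width $r\ge1$, we can approximate Max-WSP with ratio $O(r\log n)$ in polynomial time.*

**Theorem 2.** *If the reduced graph is a forest, we can approximate Max-WSP with ratio $160b$ in polynomial time, where $b$ is the bushiness.*

By Lemma 2, it suffices to construct covers of small load. For Theorem 1, we classify comparable pairs by a separator vertex lying between them. For Theorem 2, we handle a whole management line with one Ferrers relation. We then balance the number of lines through a user against the number of lines needed to cover that user's superiors.

**Lemma 3.** *Given a tree decomposition of $D$ of width $r$, we can find a Ferrers cover of $<$ of load $(r+1)(\log n+1)$ in polynomial time.*

*Proof.* Starting with $W=U$, choose a bag $\mathcal B$ such that every component of $D[W\setminus\mathcal B]$ has at most $|W|/2$ vertices; it is standard that one exists. For each $z\in\mathcal B\cap W$, output the relation
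$$\big(\{u\in W:u\le z\}\times\{v\in W:z\le v\}\big)\setminus\{(z,z)\}.$$
It is contained in $<$. It is Ferrers: take $f(z)=g(z)=1$, and $f=0$, $g=2$ elsewhere. Then recurse on the components.

Each user lies in at most $\log n+1$ sets $W$, which gives the load. If $u<v$, fix a directed path from $u$ to $v$ and take the smallest $W$ containing it. The path meets the bag chosen for $W$, so $(u,v)$ is covered. ∎

**Lemma 4.** *Suppose that every vertex of $D$ has out-degree at most 1, and that the hierarchy does not contain $T(b+1,b+1)$. In polynomial time we can find a family $\mathcal P$ of directed paths, and subfamilies $\mathcal P(u)$ for $u\in U$, such that:*

1. *every vertex lies on at most $b$ paths of $\mathcal P$;*
2. *$|\mathcal P(u)|\le b$;*
3. *each path of $\mathcal P(u)$ meets $\{v:u\le v\}$, and together they cover this set.*

*Proof.* For $\Delta\ge2$, assign ranks from the bottom up. Minimal users have rank 1. For any other user $v$, let $h$ be the largest rank below $v$. Give $v$ rank $h+1$ if there are $\Delta$ pairwise incomparable users of rank $h$ below it, and rank $h$ otherwise. This can be tested by counting the minimal users of rank $h$ below $v$.

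Incomparable users have disjoint, mutually incomparable subtrees. By induction, the subtree of a user of rank $h$ contains $T(\Delta,h)$. Choose the least $\Delta\ge2$ for which all ranks are less than $\Delta$. Then $\Delta\le b+1$.

Call a component of the subgraph induced by one rank a *bush*. A bush has fewer than $\Delta$ minimal vertices, as otherwise its top vertex would have a higher rank. Let $\mathcal P$ consist of the paths from the minimal vertices of each bush to its top. This gives (1).

The set $\{v:u\le v\}$ is a path along which ranks do not decrease, so it meets at most $b$ bushes. Its part in each bush lies on one member of $\mathcal P$. These members form $\mathcal P(u)$. ∎

**Lemma 5.** *If $D$ is a forest and the bushiness is $b$, we can find a Ferrers cover of $<$ of load $2b$ in polynomial time.*

*Proof.* Root each component of $D$ arbitrarily. Let $D^+$ and $D^-$ be the spanning subgraphs formed by the arcs directed towards and away from the roots. Let $v^+$ and $v^-$ be the vertices nearest the root in the components of $v$ in $D^+$ and $D^-$, respectively. Then $v^-\le v\le v^+$.

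A directed path from $u$ to $v$ runs in $D^+$ to some vertex $z$, and then in $D^-$. The edge from $z$ to its parent, if there is one, belongs to only one of these graphs. Hence $z=v^-$ or $z=u^+$. By duality, it suffices to cover the pairs with $z=v^-$ with load $b$.

Paths in a forest are unique, so each component of $D^+$ defines an induced suborder of $U$. Thus Lemma 4 applies to $D^+$. For $P\in\mathcal P$, put
$$X_P=\{u:P\in\mathcal P(u)\},\qquad Y_P=\{v:v^-\in P\}.$$
For $u\in X_P$, let $u_P$ be the lowest vertex of $P$ with $u\le u_P$. Number the vertices of $P$ upwards by consecutive integers. Let $f(u)$ be the number of $u_P$, decreased by $1/3$ if $u\ne u_P$. Let $g(v)$ be the number of $v^-$, increased by $1/3$ if $v\ne v^-$.

Then $f(u)<g(v)$ exactly when $u_P\le v^-$ and $u\ne v$, and this implies $u<v$. By Lemma 4, these relations cover the required pairs with load $b$. ∎

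Theorems 1 and 2 follow from Lemmas 2, 3 and 5, since $32(2b+3)\le160b$.

## 5 Hardness

In both theorems of this section the hierarchy is *fixed*. Only the steps, lists and weighted constraints form the input, and only seniority constraints are used.

**Theorem 3.** *On every hierarchy of bushiness $b\ge400$, it is NP-hard to approximate Max-WSP with ratio $b/400$.*

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\delta_\varepsilon>0$ with the following property. For all $r\ge2$ and $n\ge n_0(\varepsilon,r)$, there is a hierarchy with $n$ users, whose reduced graph has treewidth at most $r$, on which it is NP-hard to approximate Max-WSP with ratio $\delta_\varepsilon r^{1-\varepsilon}\log n$.*

The proofs are in the appendices. In both, a junior step chooses among many unrelated leaves of a tree, and has constraints at every level above each leaf. A fractional solution gains at all levels, whereas a plan gains at only a bounded number on average.

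For Theorem 3, large arity makes success at two levels unlikely. For Theorem 4 the arity must be constant, so that there are $\Omega(\log n)$ levels. We must then prevent a junior step from selecting a lucky run of successes. To do so, we make each senior step serve all levels of a random subforest, and show that its choice is predictable at only a few of them.

For fixed $r$, a tree decomposition can be found in linear time [2]. Theorems 1–4 therefore give the following.

**Corollary 1.** *Assume P ≠ NP. The best polynomial-time ratio for Max-WSP on hierarchies with $n$ users and reduced graph of treewidth at most $r$ is $\Theta(\log n/\log\log n)$ for $r=1$, and $\Theta(\log n)$ for each fixed $r\ge2$. A class of hierarchies whose reduced graphs are forests admits a constant ratio if and only if it has bounded bushiness.*

## 6 Concluding Remarks

Assuming P ≠ NP, we have determined the approximability of Max-WSP up to a constant factor for every fixed treewidth and for every individual forest. Linear orders, trees and diagrams of treewidth 2 are all covered by the algorithm of [5], but their best approximation ratios have three different orders of growth.

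Two questions remain. The first is the exact dependence on $r$, which our bounds place between $r^{1-\varepsilon}$ and $r$. The second concerns nearly satisfiable workflows. In our hard instances, which have very many steps, even an optimal plan satisfies only a small fraction of the total weight. We have not determined what is achievable when almost all constraints can be met.

## A A Reduction from Unique Games

**Definition 3.** A *template* is an instance with seniority constraints only, in which the following holds for each constraint $e=(<,A,B)$. The pairs in $L(A)\times L(B)$ that satisfy $e$ form a product $X_e\times Y_e$, and
$$\frac{|X_e|}{|L(A)|}=\frac{|Y_e|}{|L(B)|}=:q_e .$$
The *mass* of the template is $\Lambda=\sum_e\omega_eq_e$. For an integer $p\ge3$, put $\gamma=1-1/p$. The *$p$-score* is the maximum, over all choices of a probability distribution $\alpha_A$ on $L(A)$ for each step $A$, of
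$$\sum_{e=(<,A,B)}\omega_e\min\Big\{\alpha_A(X_e),\ \big(\alpha_A(X_e)\,\alpha_B(Y_e)\big)^\gamma\Big\}.\tag{1}$$

**Lemma 6.** *If a hierarchy has a template of mass $\Lambda$ and $p$-score at most $M$, where $\Lambda\ge10pM>0$, then it is NP-hard to approximate Max-WSP on that hierarchy with ratio $\Lambda/(10pM)$.*

We use two known theorems. A *unique game* with alphabet $[R]$ consists of disjoint finite sets $V_0,V_1$ and a distribution on triples $(a,v,\tau)$, where $a\in V_0$, $v\in V_1$ and $\tau$ is a permutation of $[R]$. Its value is the maximum of $\Pr[\tau(\lambda(v))=\lambda(a)]$ over labelings $\lambda:V_0\cup V_1\to[R]$. The following is the standard consequence of the 2-to-2 Games Theorem, whose proof was completed in [12].

**Fact 1.** *For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish unique games with alphabet $[R]$ of value at least $1/3$ from those of value at most $\delta$.*

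Let $z\in[Q]^R$ be uniform. A *$\theta$-correlated copy* $z'$ keeps each coordinate independently with probability $\theta$ and otherwise resamples it uniformly. The form $\mathbb E[f(z)g(z')]$ is symmetric and positive semidefinite. Put $\mathrm{Stab}_\theta(f)=\mathbb E[f(z)f(z')]$.

If $f=\sum_{I\subseteq[R]}f_I$ is the Efron–Stein decomposition, put $\mathrm{Inf}_i^{\le J}(f)=\sum_{i\in I,\,|I|\le J}\|f_I\|_2^2$. These *influences* are convex in $f$. For $f$ with values in $[0,1]$, each is at most 1 and their sum is at most $J$.

**Fact 2** ([18, Theorem 4.4]). *For $Q\ge2$ and $\theta,\eta\in(0,1)$, there are $J$ and $\zeta>0$, independent of $R$, such that every $f:[Q]^R\to[0,1]$ with $\max_i\mathrm{Inf}_i^{\le J}(f)\le\zeta$ satisfies $\mathrm{Stab}_\theta(f)\le(\mathbb Ef)^{2/(1+\theta)}+\eta$.*

The bound in [18] is the stability of a Gaussian half-space of measure $\mathbb Ef$. The form above follows from it by Gaussian hypercontractivity.

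*Proof of Lemma 6.* Put $\theta=1/(p-1)$, so that $1/(1+\theta)=\gamma$. Let $Q\ge2$ be a common multiple of the list sizes. For each step $A$, fix a map $\psi_A:[Q]\to L(A)$ with fibers of equal size. For each $e=(<,A,B)$, fix a permutation $\sigma_e$ of $[Q]$ taking $\psi_A^{-1}(X_e)$ onto $\psi_B^{-1}(Y_e)$.

Given a unique game, create a step $(A,v,z)$ with list $L(A)$ for every template step $A$, every $v\in V_1$ and every $z\in[Q]^R$. For each $e=(<,A,B)$, distribute the weight $\omega_e$ according to the following experiment. Choose $a$ from its marginal distribution, and then two independent triples $(a,v,\tau)$ and $(a,v',\tau')$. Choose a uniform $z$ and a $\theta$-correlated copy $z'$. Output the constraint
$$\big(<,\ (A,v,z\circ\tau),\ (B,v',\sigma_e\circ z'\circ\tau')\big).$$
Since the template and $R$ are fixed, this takes polynomial time.

Suppose that a labeling $\lambda$ has value at least $1/3$. Assign $\psi_A(z_{\lambda(v)})$ to $(A,v,z)$. By convexity, both triples are satisfied with probability at least $1/9$. Independently, with probability at least $\theta q_e$, we have $z'_{\lambda(a)}=z_{\lambda(a)}\in\psi_A^{-1}(X_e)$. When both events occur, the constraint is satisfied. Hence $\mathrm{OPT}\ge\theta\Lambda/9$.

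Now suppose that the game has value at most $\delta$, and let $\pi$ be a plan. Take $J,\zeta$ from Fact 2 for a small $\eta$. For $X\subseteq L(A)$, define
$$f_{v,A,X}(z)=\mathbf 1[\pi(A,v,z)\in X],\qquad F_{a,A,X}(z)=\mathbb E_{(v,\tau)\mid a}\,f_{v,A,X}(z\circ\tau).$$
Call $a$ *bad for* $(A,X)$ if $\mathrm{Inf}_i^{\le J}(F_{a,A,X})>\zeta$ for some $i$.

Fix $(A,X)$ and label each bad $a$ by such an $i$. By convexity, given this $a$, the coordinate $\tau^{-1}(i)$ has influence at least $\zeta/2$ on $f_{v,A,X}$ with probability at least $\zeta/2$. Each $v$ has at most $2J/\zeta$ coordinates with that much influence; label it by a random one, if there are any. The expected value of this labeling is at least $\Pr[a\text{ is bad}]\,\zeta^2/(4J)$. Thus $a$ is bad for $(A,X)$ with probability at most $4J\delta/\zeta^2$.

Consider an $a$ that is bad for no pair. The numbers $\alpha_A(X)=\mathbb EF_{a,A,X}$ define a distribution on each $L(A)$. Given $a$, the constraint generated from $e$ is satisfied with probability
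$$\mathbb E\big[F_{a,A,X_e}(z)\,F_{a,B,Y_e}(\sigma_e\circ z')\big].$$
This is at most $\alpha_A(X_e)$. Composition with $\sigma_e$ preserves stability, so by Cauchy–Schwarz and Fact 2 it is also at most $(\alpha_A(X_e)\alpha_B(Y_e))^\gamma+\sqrt{3\eta}$.

Hence $\mathrm{OPT}\le M+O(\sqrt\eta+J\delta/\zeta^2)$, with a constant depending only on the template. Choosing first $\eta$ and then $\delta$ small enough gives $\mathrm{OPT}\le1.1M$. The ratio between the two cases exceeds $\Lambda/(10pM)$, and Fact 1 completes the proof. ∎

## B Proof of Theorem 3

Reversing all constraints if necessary, we may assume that the hierarchy contains $T(b,b)$. Put $h=\lfloor(b-1)/5\rfloor-2$ and $K=h^5$. The words of $T(b,b)$ whose length is divisible by 5 form a copy of $T(b^5,h+3)$, which contains $T(K,h+3)$. We construct a template on the latter. Its *leaves* are the words of length $h+2$, and $x_\ell$ denotes the prefix of $x$ of length $\ell$.

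For each word $v$ of length between 1 and $h$, create a step $B_v$ whose list consists of the $K$ children of $v$. Let $\mathcal A$ be the family of all sets of $K$ leaves with distinct first letters. Each $A\in\mathcal A$ is a step with list $A$. For all $A\in\mathcal A$, $x\in A$ and $\ell\in[h]$, add the constraint $(<,A,B_{x_\ell})$ with weight $1/|\mathcal A|$.

The only pair satisfying this constraint is $(x,x_{\ell+1})$. We therefore have a template with $q_e=1/K$ and mass $h$.

We claim that its 3-score is at most 2. Fix distributions $\alpha$, and put $\beta_\ell(x)=\alpha_{B_{x_\ell}}(x_{\ell+1})$. For a uniform leaf $x$ we have $\mathbb E[\beta_\ell\mid x_\ell]=1/K$, and hence $\mathbb E[\beta_\ell\beta_{\ell'}]=K^{-2}$ for $\ell<\ell'$. Let $\beta_*(x)$ be the second largest of $\beta_1(x),\dots,\beta_h(x)$. Then
$$\mathbb E\beta_*^2\le\sum_{\ell<\ell'}\mathbb E[\beta_\ell\beta_{\ell'}]\le h^2/K^2 .$$
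For each $A$ and $x\in A$, use the first term of the minimum in (1) at one level where $\beta_\ell(x)$ is largest, and the second term at the other levels. By Hölder's and Jensen's inequalities, (1) is at most
$$\mathbb E_A\sum_{x\in A}\Big(\alpha_A(x)+h\,\alpha_A(x)^{2/3}\beta_*(x)^{2/3}\Big)\le1+h\big(K\,\mathbb E\beta_*^2\big)^{1/3}\le2 .$$
Lemma 6 gives hardness with ratio $h/60\ge(b-15)/300\ge b/400$. ∎

## C Proof of Theorem 4

Put $p=\max(6,\lceil3/\varepsilon\rceil)$, $\gamma=1-1/p$ and $\kappa=(p2^{p+1})^2$. Throughout this appendix, implied constants depend only on $p$.

We begin with a hypercontractive estimate, which fixes one more constant. For $\xi,\eta\in[c]^m$, write $\eta\sim_i\xi$ if they agree in coordinate $i$ and in no other. For a function $f$ on $[c]^m$, let $(\mathcal N_if)(\xi)$ be the average of $f(\eta)$ over $\eta\sim_i\xi$.

**Lemma 7.** *There is an integer $c\ge2$, depending only on $p$, such that $\|\mathcal N_if\|_{p-1}\le c\,(\mathbb Ef)^\gamma$ for all $m$, all $i\in[m]$ and all $f:[c]^m\to[0,1]$.*

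*Proof.* Put $q=1/\gamma\in(1,2)$. The function $(1+g)^q-1-qg$ is strictly convex on $[-1,\infty)$ and vanishes to exactly second order at 0. So it is at least $c_q\min(g^2,|g|)$ for some $c_q>0$. Choose $c\ge2$ with $c_q(c-1)\ge2^p$.

Let $\mathcal N$ be the operator on functions on $[c]$ that averages over the other $c-1$ points. We claim that $\|\mathcal Nf\|_{p-1}\le\|f\|_q$ for $f\ge0$. Normalize so that $f=1+g$ with $\mathbb Eg=0$, and put $t=g/(c-1)$. Then $|t|\le1$, $\mathcal Nf=1-t$ and $\min(g^2,|g|)\ge(c-1)t^2$. By the binomial theorem,
$$\mathbb E(\mathcal Nf)^{p-1}\le1+2^p\,\mathbb Et^2\le\mathbb Ef^q .$$
The claim follows because $\mathbb Ef^q\ge1$ and $q\le p-1$.

The identity on $[c]$ has norm at most $c$ from $L^q$ to $L^{p-1}$. The operator $\mathcal N_i$ is the tensor product of this identity with $m-1$ copies of $\mathcal N$. Since $q\le p-1$, Minkowski's integral inequality shows that these bounds multiply. Hence $\|\mathcal N_if\|_{p-1}\le c\|f\|_q\le c(\mathbb Ef)^\gamma$. ∎

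### C.1 The Hierarchy

Let $m,H\ge1$ be integers and $N=2m\kappa^{3H}$. Take $N$ complete rooted trees with levels $0,\dots,H$. The children of each internal node are indexed by $\{0,1\}\times[2\kappa]$, and the first component is the *sign* of the child. For a leaf $x$, let $x_\ell$ be its ancestor at level $\ell$. Every node counts as lying *under* itself. For leaves $x,y$, write $x\prec y$ if they have the same root and, at the first level where their ancestors differ, those ancestors have signs 0 and 1, respectively.

This order is realized by a series-parallel digraph. Let $G^0$ be a directed path with three vertices. Let $G^{h+1}$ be the series composition of two graphs, each a parallel composition of $2\kappa$ copies of $G^h$. Let $G$ consist of $N$ disjoint copies of $G^H$. The middle vertices of the copies of $G^0$ correspond to the leaves, and $x$ reaches $y\ne x$ exactly when $x\prec y$. The graph $G$ has treewidth at most 2 and at most $3N(4\kappa)^H$ vertices.

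Take a disjoint copy $G_{i,j}$ of $G$ for each $(i,j)\in[m]\times[c]$, and write $(y,i,j)$ for the copy of the leaf $y$. For each leaf $x$ and each $\xi\in[c]^m$, add a vertex $(x,\xi)$ with an arc to $(x,i,\xi_i)$ for every $i\in[m]$. Order all these vertices by reachability. Then
$$(x,\xi)<(y,i,j)\iff j=\xi_i\ \text{ and }\ (x=y\text{ or }x\prec y).\tag{2}$$
There are at most $2m(3mc+c^m)(4\kappa^4)^H$ users.

If $m=1$, the added vertices are pendant and the treewidth is at most 2. In general it is less than $3mc$. To see this, take a decomposition of $G$ of width at most 2 and replace each vertex by its $mc$ copies. Then attach one bag for each added vertex, containing it and its $m$ neighbors. The reduced graph is a subgraph of this digraph, so it obeys the same bounds.

### C.2 The Template

We describe the steps as the possible outcomes of two experiments.

A *junior step* $A$ *of index* $a\in\{0,\dots,2H-2\}$ is obtained as follows. Choose a uniform set of $m\kappa^a$ roots. For each of them, independently choose a uniform leaf $x$ under it and a uniform $\xi\in[c]^m$. The list $L(A)$ consists of the resulting users $(x,\xi)$.

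A *senior step* $B=(\mathcal F,\eta)$ *of index* $d\in\{0,\dots,H-1\}$ consists of a uniform $\eta\in[c]^m$ and an independent random subforest $\mathcal F$. The subforest starts with a uniform set of $\kappa^d$ roots. Each internal node of $\mathcal F$ independently chooses a uniform sign, and adds to $\mathcal F$ a uniform set of $\kappa$ of its $2\kappa$ children of that sign. The list is
$$L(B)=\{(y,i,\eta_i): y\text{ a leaf of }\mathcal F,\ i\in[m]\},$$
which has $m\kappa^{d+H}$ members.

Consider $d,\ell\in\{0,\dots,H-1\}$, a junior step $A$ of index $d+\ell$, a user $(x,\xi)\in L(A)$, and $i\in[m]$. Consider also a senior step $B=(\mathcal F,\eta)$ of index $d$ with $x_\ell\in\mathcal F$ and $\eta\sim_i\xi$. For each such choice, add the constraint $(<,A,B)$ with weight
$$\Pr[A]\cdot\Pr[B\mid x_\ell\in\mathcal F,\ \eta\sim_i\xi],$$
provided that:

- (i) $x_{\ell+1}$ has sign 0, and the children of $x_\ell$ in $\mathcal F$ have sign 1;
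- (ii) $x_0$ is the only root chosen by both $A$ and $B$.

**Lemma 8.** *This instance is a template of mass at least $mH^2/8$.*

*Proof.* By (ii), the only member of $L(A)$ that can satisfy the constraint is $(x,\xi)$. By (i), $x\notin\mathcal F$, and $x\prec y$ for every leaf $y$ of $\mathcal F$ under $x_\ell$. Any other leaf of $\mathcal F$ under $x_0$ diverges from $x$ at two siblings in $\mathcal F$. These have the same sign, so that leaf is incomparable with $x$. By (2),
$$X_e=\{(x,\xi)\},\qquad Y_e=\{(y,i,\eta_i):y\text{ a leaf of }\mathcal F\text{ under }x_\ell\}.$$
Both sets have density $1/(m\kappa^{d+\ell})$ in their lists.

It follows that each triple $(d,\ell,i)$ contributes to the mass the probability of (i) and (ii), when $A$, a uniform $(x,\xi)\in L(A)$ and then $B$ are drawn as above. Condition (i) has probability $1/4$ and is independent of (ii). Condition (ii) fails with probability at most $m\kappa^{d+\ell}\kappa^d/N\le1/2$. ∎

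### C.3 The Score

Fix distributions $\alpha$ on the lists. Draw a senior step $B=(\mathcal F,\eta)$ of index $d$, and then draw a user $(y,I,\eta_I)$ from $\alpha_B$. For a node $w$, define
$$\phi_d(w)=\Pr[y\text{ is under }w\mid w\in\mathcal F],$$
$$\phi_{d,w,i}(\eta)=\Pr[y\text{ is under }w,\ I=i\mid w\in\mathcal F,\ \eta].$$
Thus $\sum_i\mathbb E\phi_{d,w,i}=\phi_d(w)$. Given that an internal node $w$ is in $\mathcal F$, each of its $4\kappa$ children $v$ is in $\mathcal F$ with probability $1/4$. Therefore
$$\phi_{d,w,i}=\frac14\sum_v\phi_{d,v,i},\qquad \phi_d(w)=\frac14\sum_v\phi_d(v).\tag{3}$$

The next lemma makes precise the claim that a senior step is predictable at only a few levels. We write $\mathbb E_\ell$ for the average over the nodes $w$ of level $\ell$.

**Lemma 9.** *For every $d$, we have $\sum_{\ell=0}^H\kappa^{d+\ell}\,\mathbb E_\ell\,\phi_d(w)^4=O(1)$.*

*Proof.* Write $\phi=\phi_d$. For $w$ of level $\ell$, let $\nu(w)=\Pr[w\in\mathcal F]=\kappa^d/(N4^\ell)$. The sum in question is $\Sigma=\sum_w\nu(w)\phi(w)^4$. On each level, the numbers $\nu(w)\phi(w)$ sum to 1.

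Given $w\in\mathcal F$, let $\mathcal F_w$ be the part of $\mathcal F$ under $w$, and define
$$g_w=\Pr[y\text{ is under }w\mid w\in\mathcal F,\ \mathcal F_w],\qquad V(w)=\mathbb E[g_w^2\mid w\in\mathcal F].$$
The mean of $g_w$ is $\phi(w)$, so $V(w)\le\phi(w)$.

Fix an internal node $w$ and condition on $w\in\mathcal F$. For a child $v\in\mathcal F$, let $h_v$ be the probability that $y$ is under $v$, given $\mathcal F_w$. Then $g_w=\sum_{v\in\mathcal F}h_v$ and $\mathbb E[h_v\mid v\in\mathcal F,\mathcal F_v]=g_v$. Expanding $g_w^2$ gives
$$\Gamma(w):=V(w)-\frac14\sum_vV(v)=\mathbb E\Big[\sum_{v\in\mathcal F}(h_v-g_v)^2+\sum_{v\ne v'\in\mathcal F}h_vh_{v'}\Big],\tag{4}$$
where $v,v'$ range over children of $w$. Since $\nu(v)=\nu(w)/4$, the sum over internal nodes telescopes:
$$\sum_w\nu(w)\Gamma(w)\le\sum_{w\text{ a root}}\nu(w)V(w)\le1.\tag{5}$$

Let $v,v'$ be distinct children of $w$ with the same sign. Both are in $\mathcal F$ with probability $\frac{\kappa-1}{4(2\kappa-1)}\ge\frac1{12}$, and given this event $g_v$ and $g_{v'}$ are independent. On this event, either $h_v\le g_v/2$, or $h_{v'}\le g_{v'}/2$, or $h_vh_{v'}\ge g_vg_{v'}/4$. In each case the bracket in (4) is at least $g_v^2g_{v'}^2/4$. Hence $\Gamma(w)\ge\phi(v)^2\phi(v')^2/48$.

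For $\sigma\in\{0,1\}$, let $v_\sigma$ maximize $\phi$ among the children of sign $\sigma$. Let $\chi$ be the largest value of $\phi$ on the remaining children. The last inequality gives $\chi^4\le48\Gamma(w)$. By (3) and convexity,
$$\phi(w)^4\le\Big(\frac{\phi(v_0)}4+\frac{\phi(v_1)}4+\kappa\chi\Big)^4\le\frac{\phi(v_0)^4+\phi(v_1)^4}8+27\kappa^4\chi^4 .$$
Multiply by $\nu(w)$, sum over the internal nodes, and use (5). The leaves contribute at most 1 to $\Sigma$, so $\Sigma\le1+\Sigma/2+27\cdot48\,\kappa^4$. ∎

For a node $w$, a leaf $x$ and $\xi\in[c]^m$, define
$$\Psi_d(w,\xi)=\sum_{i=1}^m\big((\mathcal N_i\phi_{d,w,i})(\xi)\big)^\gamma,\qquad S_a(x,\xi)=\sum_{\ell=0}^{H-1}\Psi_{a-\ell}(x_\ell,\xi),$$
with $\Psi_d=0$ for $d\notin\{0,\dots,H-1\}$. The quantity $S_a(x,\xi)$ will bound what a junior step of index $a$ gains by choosing $(x,\xi)$. Put $u_a=\kappa^a\,\mathbb ES_a^p$, which vanishes unless $0\le a\le2H-2$.

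**Lemma 10.** $\sum_au_a=O(m^2H)$.

*Proof.* By the triangle inequality, Lemma 7 and concavity,
$$\|\Psi_d(w,\cdot)\|_p\le\sum_i\|\mathcal N_i\phi_{d,w,i}\|_{p-1}^\gamma\le c\sum_i(\mathbb E\phi_{d,w,i})^{\gamma^2}\le c\,m^{1-\gamma^2}\phi_d(w)^{\gamma^2}.$$
We have $p(1-\gamma^2)\le2$ and $p\gamma^2\ge4$. So Lemma 9 gives
$$\sum_{d,\ell}\kappa^{d+\ell}\,\mathbb E\,\Psi_d(x_\ell,\xi)^p=O(m^2H).\tag{6}$$

We pass from single levels to their sum by the usual argument for Rosenthal-type inequalities (cf. [3]). Fix $a$, and put $Y_\ell=\Psi_{a-\ell}(x_\ell,\xi)$ and $Z_\ell=\sum_{j<\ell}Y_j$. Then
$$S_a^p=\sum_\ell\big((Z_\ell+Y_\ell)^p-Z_\ell^p\big)\le p2^p\sum_\ell\big(Y_\ell Z_\ell^{p-1}+Y_\ell^p\big).\tag{7}$$
Here $Z_0=0$. For $\ell\ge1$, the variable $Z_\ell$ is determined by $(x_{\ell-1},\xi)$ and is at most $S_a$.

By (3), the average of $\phi_{d,v,i}$ over the children $v$ of $w$ is $\phi_{d,w,i}/\kappa$. Concavity therefore gives
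$$\mathbb E[Y_\ell\mid x_{\ell-1},\xi]\le\kappa^{-\gamma}\,\Psi_{a-\ell}(x_{\ell-1},\xi).$$
Since $a-\ell=(a-1)-(\ell-1)$, the right-hand sides for $\ell\ge1$ sum to at most $\kappa^{-\gamma}S_{a-1}$. By Hölder's inequality,
$$\kappa^a\sum_\ell\mathbb E[Y_\ell Z_\ell^{p-1}]\le\kappa^{a-\gamma}\,\mathbb E[S_{a-1}S_a^{p-1}]\le\kappa^{1/p-\gamma}\,u_{a-1}^{1/p}u_a^\gamma .$$
Now take expectations in (7), multiply by $\kappa^a$ and sum over $a$. We have $\sum_au_{a-1}^{1/p}u_a^\gamma\le\sum_au_a$ and $p2^p\kappa^{1/p-\gamma}\le p2^p\kappa^{-1/2}=1/2$. Together with (6), this gives
$$\sum_au_a\le\frac12\sum_au_a+O(m^2H).\qquad∎$$

*Proof of Theorem 4.* To bound (1), use the second term of each minimum and drop conditions (i) and (ii), keeping the expressions for $X_e$ and $Y_e$ from Lemma 8. Given $x_\ell\in\mathcal F$ and $\eta\sim_i\xi$, the expectation of $\alpha_B(Y_e)$ is $(\mathcal N_i\phi_{d,x_\ell,i})(\xi)$. By Jensen's inequality, (1) is at most
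$$\sum_a\ \mathbb E_{A\text{ of index }a}\sum_{(x,\xi)\in L(A)}\alpha_A(x,\xi)^\gamma\,S_a(x,\xi).$$
A junior list of index $a$ has $m\kappa^a$ members, and contains every pair $(x,\xi)$ with the same probability. By Hölder's inequality and Lemma 10, the last sum is at most
$$\sum_a(mu_a)^{1/p}\le(2H)^\gamma\Big(m\sum_au_a\Big)^{1/p}=O(m^{3/p}H).$$
For large $H$, Lemmas 6 and 8 now give NP-hardness with ratio $\Omega(m^{1-3/p}H)$.

Given $r\ge2$, choose $m=\max(1,\lfloor r/(3c)\rfloor)$. The treewidth is then at most $r$, and $m\ge r/(6c)$. Given $n$, choose $H=\lceil\log n/(2\log(4\kappa^4))\rceil$. For $n\ge n_0(\varepsilon,r)$ the hierarchy has at most $n$ users, and we add isolated users to obtain exactly $n$. Since $3/p\le\varepsilon$, the ratio is $\Omega(r^{1-\varepsilon}\log n)$, with a constant depending only on $\varepsilon$. ∎
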